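# Bootstrapped Optimal Transport Recovers Inverse Propensity Weights Only in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Optimal Transport is tuned by holding the weights fixed, resampling the units, and averaging the transport cost between the resampled treatment group and the resampled target. This score is meant to favor weights close to the inverse propensity weights. We ask whether it does, by minimizing it over all weights. For the squared Euclidean cost, the answer depends only on the number of continuous covariates. With one or two, every approximate minimizer converges in mean square to the inverse propensity weights, although the score contains no propensity model, penalty or bandwidth. This gives efficient estimates of the average treatment effect, directly in dimension one and after a weak regression adjustment in dimension two. With three or more covariates the conclusion fails for every design we consider, including randomized experiments: all weights near the true inverse propensity weights score worse than the optimum by a fixed factor. Among candidates that balance the covariates asymptotically, computing the score from a single covariate restores convergence in every dimension.

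## 1 Introduction

Weights for causal inference must balance the covariates without becoming too variable. Asymptotically, the inverse propensity weights give the smallest variance compatible with balance. A transport distance measures balance alone. Minimizing it over the weights gives nearest neighbor matching, which is inefficient (Abadie and Imbens, 2006; Kallus, 2020). Transport methods therefore carry a regularization parameter, which has to be chosen.

Dunipace (2021, Algorithm 1) chooses it by the bootstrap. Each candidate weight vector is multiplied by resampling counts and renormalized, and the candidate with the smallest average transport cost to a resampled target is selected. The rationale, supported there by simulation, is that weights which survive resampling should be close to the inverse propensity weights. If that is a property of the score, then the list of candidates is unnecessary, and one could minimize the score over the whole simplex. *Does the bootstrapped transport cost identify the inverse propensity weights?*

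We show that it does if and only if the covariate dimension $d$ is at most two. Resampling adds noise whose variance is the square of the weights. When $d\le2$, most of the cost of transporting this noise comes from regions containing many units, and the score acts as a ridge penalty. When $d\ge3$, the cost comes from distances comparable to the spacing between units. The score then rewards weights that adapt to chance local patterns of treatment.

Section 2 gives the setting, and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 discusses their limits. All proofs are in Appendix A. They do not use the theorems of Dunipace (2021).

## 2 Setup

### 2.1 Potential outcomes and weights

Let $(X_i,Z_i,Y_i(0),Y_i(1))$, $i\le n$, be iid, with binary treatment $Z_i$ and observed outcome $Y_i=Y_i(Z_i)$. The covariates have law $\alpha$ on $Q=[0,1]^d$ and empirical measure $a$. The propensity score is $e(x)=P(Z=1\mid X=x)$, and $n_1=\sum_iZ_i$.

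We describe weights for the treated group. For the controls, replace $Z$ and $e$ by $1-Z$ and $1-e$. Let $\Delta$ be the set of probability vectors $w$ with $w_i=0$ whenever $Z_i=0$. We identify $w$ with the measure $\sum_iw_i\delta_{X_i}$. The inverse propensity weights, and the mean squared distance to them, are

$$
w_i^\circ=\frac{Z_i}{n\,e(X_i)},\qquad D(w)=n\sum_i(w_i-w_i^\circ)^2 .
$$

### 2.2 Estimand and estimators

The estimand is $\tau=E\{Y(1)-Y(0)\}$. Let $g_z(x)$ and $\sigma_z^2(x)$ be the mean and variance of $Y(z)$ given $X=x$. Given weights $\hat w_1,\hat w_0$ for the two groups and regression fits $\hat g_z$, the weighting and augmented estimators are

$$
\hat\tau=\sum_i(\hat w_{1,i}-\hat w_{0,i})Y_i,\qquad
\hat\tau_{dr}=\hat\tau-\int\hat g_1\,d(\hat w_1-a)+\int\hat g_0\,d(\hat w_0-a).
$$

The efficiency bound of Hahn (1998) is

$$
V_{\rm opt}=\operatorname{Var}\{g_1(X)-g_0(X)\}+V_{\rm res},\qquad 
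V_{\rm res}=\int\Big(\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}\Big)d\alpha .
$$

### 2.3 Assumptions

**Assumption 1.** The law $\alpha$ has a continuous, strictly positive density $\rho$ on $Q$. The function $e:Q\to(0,1)$ is Hölder continuous with some exponent $b>0$.

**Assumption 2.** The potential outcomes are independent of $Z$ given $X$. The functions $g_z$ are Lipschitz, and the $\sigma_z^2$ are continuous and positive.

The results about weights use only Assumption 1.

## 3 Bootstrapped Optimal Transport

### 3.1 Problem formulation

Draw $n_1$ treated units with replacement, and let $M_i$ count the draws of unit $i$. Independently draw $n$ units from the full sample, with counts $N_i$. Put

$$
\mu=\sum_iw_iM_i\delta_{X_i},\qquad S=\mu(Q),\qquad w^*=\mu/S,\qquad a^*=\frac1n\sum_iN_i\delta_{X_i},
$$

with $w^*=w$ if $S=0$. Write $E^*$ for expectation over the resampling and $W_p$ for the Wasserstein distance. The score is

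$$
T(w)=E^*\,W_2^2(w^*,a^*).
$$

This is the criterion of Dunipace's algorithm with squared Euclidean cost, no entropic penalty in the score ($\lambda'=0$ there), and infinitely many bootstrap replicates. We omit the penalty because the entropic cost is in general not minimized at its target (Rigollet and Weed, 2018).

An *approximate minimizer* is a sequence $\hat w\in\Delta$, computed from the covariates and treatments, such that

$$
T(\hat w)\le\{1+o_p(1)\}\inf_\Delta T .
$$

The natural scale of $T$ is

$$
r_n=\frac1n\quad(d=1),\qquad r_n=\frac{\log n}{n}\quad(d=2),\qquad r_n=n^{-2/d}\quad(d\ge3).
$$

We also use *subclassification weights*. Given a partition of $Q$ into boxes, $\tilde w$ divides the mass $a(B)$ equally among the treated units in each box $B$. Unless stated otherwise, the boxes are the smallest dyadic cubes of volume at least $(\log n)^2/n$. All of them contain treated units with probability tending to one.

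### 3.2 Convergence

For $d=1$, let $F$ be the distribution function of $\alpha$ and set

$$
\kappa(x)=\int_0^1\frac{\{1(x\le y)-F(y)\}^2}{\rho(y)}\,dy .
$$

This function is continuous and positive. Define

$$
t_1=\int\kappa\Big(1+\frac1e\Big)d\alpha,\qquad 
t_2=\frac1{4\pi}\int_{[0,1]^2}\Big(1+\frac1{e(x)}\Big)dx .
$$

**Theorem 1.** *Let $d\le2$ and let Assumption 1 hold. Then $T(\tilde w)/r_n\to t_d$ in probability. Moreover, there is $c>0$ such that, uniformly over $w\in\Delta$,*

$$
T(w)/r_n\ \ge\ t_d+c\min\{D(w),1\}-o_p(1). \tag{1}
$$

*For $d=1$, (1) holds with $D(w)+nW_1^2(w,a)$ in place of $D(w)$. In particular, every approximate minimizer satisfies $D(\hat w)\to0$ in probability.*

The bound covers every weight vector, however concentrated and however it was chosen. The score therefore cannot be overfitted by enlarging the list of candidates. In higher dimensions it can.

**Theorem 2.** *Let $d\ge3$ and let Assumption 1 hold. There are $c,C>0$ such that, with probability tending to one, $\inf_\Delta T\le Cr_n$ and*

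$$
\inf\{T(w):w\in\Delta,\ D(w)\le c\}\ \ge\ \inf_\Delta T+c\,r_n .
$$

*In particular, every approximate minimizer satisfies $D(\hat w)>c$ with probability tending to one.*

Thus the normalized true weights, and every mean-square consistent estimate of them, lose to other weights by a fixed factor. The proof looks at small cells containing an unusually large share of treated units. Such cells make up a fixed fraction of the space, and inverse propensity weighting gives them too much mass. The difficulty is that correcting this also changes the resampling noise, whose transport is not local.

Theorems 1 and 2 are proved in Appendices A.2 and A.3.

### 3.3 Statistical inference

**Theorem 3.** *Let Assumptions 1 and 2 hold, and use approximate minimizers in both groups.*

*(a) If $d=1$, then $\sqrt n(\hat\tau-\tau)\Rightarrow N(0,V_{\rm opt})$.*

*(b) If $d=2$ and the Lipschitz constants of $\hat g_z-g_z$ are $o_p\{(\log n)^{-1/2}\}$, then $\sqrt n(\hat\tau_{dr}-\tau)\Rightarrow N(0,V_{\rm opt})$.*

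*(c) If $d\ge3$, there is $c>0$ such that $n\operatorname{Var}\{\hat\tau\mid (X_i,Z_i)_{i\le n}\}\ge V_{\rm res}+c$ with probability tending to one. Even with $\hat g_z=g_z$, we have $\liminf n\operatorname{Var}(\hat\tau_{dr})>V_{\rm opt}$.*

Part (a) gives an efficient estimator with no tuning parameter. Part (b) requires only a logarithmic rate from the regressions, and no sample splitting. Part (c) shows that the loss in higher dimensions is a loss in variance, which remains when the regression functions are known.

### 3.4 Practical considerations

**Lists of candidates.** For $d\le2$, the best member of any list containing $\tilde w$ is an approximate minimizer. Adding this one candidate to the tuning grid therefore guarantees that the selected weights converge.

**Convexity.** Renormalization makes $w^*$ nonlinear in $w$. The variant

$$
T_c(w)=E^*\{S\,W_2^2(w^*,a^*)\}
$$

is the expected transport cost between $\mu$ and $Sa^*$. Both measures are linear in $w$, so $T_c$ is convex. Theorem 1 and Theorem 3(a,b) also hold for $T_c$.

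**More covariates.** Let $T^{(1)}$ be the score computed from the first coordinate alone. Let $\tilde w^{(1)}$ be the subclassification weights for congruent boxes whose first side is of order $n^{-2/3}$ and whose other sides are of order $1/\log n$.

**Corollary 1.** *Let Assumption 1 hold, with $d$ arbitrary. If $\hat w\in\Delta$ satisfies $W_1(\hat w,a)=o_p(1)$ and $T^{(1)}(\hat w)\le\{1+o_p(1)\}T^{(1)}(\tilde w^{(1)})$, then $D(\hat w)\to0$ in probability.*

One can therefore use all covariates to construct balanced candidates and one covariate to choose among them. The propensity score may depend on all $d$ coordinates.

## 4 Connections to Existing Methods

**Bootstrap tuning.** Wang and Zubizarreta (2020) tune approximately balancing weights by their covariate balance in bootstrap samples, and Dunipace (2021) uses the transport score studied here. Both assess the rule by simulation. Bruns-Smith et al. (2023) compare tuning rules for linear balancing. We know of no earlier characterization of the minimizers of a bootstrapped transport cost. That multiplicative noise turns a quadratic loss into a ridge penalty is familiar from dropout (Wager et al., 2013).

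**Matching and penalized balancing.** Convergence to inverse propensity weights can be obtained from a diverging number of matches (Lin et al., 2023) or an explicit variance penalty (Hirshberg and Wager, 2021). Kallus (2020) adds such a penalty to the matching objective. Theorem 1 needs neither device, and Theorem 2 shows where the ordinary bootstrap stops being a substitute for them.

**Random matching.** The scale $\log n/n$ goes back to Ajtai et al. (1984). Its constant was predicted by Caracciolo et al. (2014), proved by Ambrosio et al. (2019), and extended to nonuniform densities by Ambrosio et al. (2022). Our planar argument uses their linearization through a regularized Green function. Those theorems concern equally weighted independent samples. Inequality (1) is conditional on the data, is uniform over all weights, and has a remainder that locates the minimizer.

For $d\ge3$, Goldman and Trevisan (2021) prove that a limiting matching constant exists for uniform samples, but no formula for it is known. Our proof of Theorem 2 avoids evaluating such constants. It uses a local change of measure, in the spirit of finite-energy arguments in percolation.

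## 5 Summary and Remarks

The bootstrapped quadratic transport cost identifies the inverse propensity weights exactly when there are at most two continuous covariates.

Several questions remain. First, the constant produced by the proof of Theorem 2 is very small, so the practical size of the loss is undetermined. Second, that theorem concerns the score itself and does not say which member of a particular short grid is selected. Third, we have not determined whether the unaugmented estimator is efficient at an exact minimizer when $d=2$. Finally, we have not treated Monte Carlo error, other costs, or resamples of size $o(n)$.

## Appendix A: Proofs

Constants $c,C$ depend only on the data distribution unless indicated. We discard data sets of vanishing probability, so that, for example, $n_1\ge cn$. Error terms are uniform over the weights under consideration. A bootstrap event is *overwhelming* if its complement has conditional probability $O(n^{-A})$ for every $A$. Such complements are negligible for quantities bounded by a power of $n$.

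### A.1 Preliminary lemmas

We use two standard transport bounds. For a probability measure $\beta$ on a cube, with density bounded above and below, let

$$
\|\sigma\|_{-1,\beta}=\sup\Big\{\int f\,d\sigma:\int|\nabla f|^2d\beta\le1\Big\}.
$$

For probability measures $\nu,\nu'$ on that cube, the Benamou–Brenier formula along a line segment gives (Peyre, 2018)

$$
W_2(\nu,\beta)\le2\|\nu-\beta\|_{-1,\beta},\qquad
W_2^2(\nu,\nu')\le\frac{\|\nu-\nu'\|^2_{-1,\beta}}{1-\epsilon}\quad\text{if }\nu,\nu'\ge(1-\epsilon)\beta. \tag{2}
$$

Let $\mathcal D_j$ be the partition of $Q$ into cubes of side $2^{-j}$. For probability measures on $Q$ (Fournier and Guillin, 2015),

$$
W_2^2(\nu,\nu')\le C\sum_{j\ge1}4^{-j}\sum_{B\in\mathcal D_j}|\nu(B)-\nu'(B)|. \tag{3}
$$

Note also that $E^*S=1$ and $\operatorname{Var}^*S\le\sum_iw_i^2$.

**Lemma 1.** *Let $w\in\Delta$.*

*(a) $W_1^2(w,a)\le\min\{2T(w),T_c(w)\}$.*

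*(b) If $W_1(w,\alpha)\le n^{-1/4}$, then $\max_iw_i\le Cn^{-1/8}$, and $S=1+o(1)$ on an overwhelming event.*

*(c) If $W_1(w,\alpha)=o_p(1)$ and $v$ is continuous, then*

$$
n\sum_i\{w_i^2-(w_i-w_i^\circ)^2\}\,v(X_i)=\int\frac ve\,d\alpha+o_p(1).
$$

*Proof.* For 1-Lipschitz $f$,

$$
\int f\,d(w-a)=E^*\Big\{S\int f\,d(w^*-a^*)\Big\}\le E^*\{SW_2(w^*,a^*)\}.
$$

Cauchy–Schwarz gives (a), since $E^*S^2\le2$ and $E^*S=1$.

To reach $\alpha$, half of an atom of mass $u$ must travel at least $cu^{1/d}$. Hence $W_1(w,\alpha)\ge c\max_iw_i^2$. Bernstein's inequality for $S$ completes (b).

The left side of (c) equals $2\int(v/e)\,dw-n^{-1}\sum_iZ_iv(X_i)/e(X_i)^2$. Use weak convergence and the law of large numbers. ∎

For a measure $\nu$, put

$$
\nu^{[k]}=\sum_{B\in\mathcal D_k}\nu(B)\,\alpha(\cdot\mid B),\qquad 
\chi_j^2(\nu)=\sum_{B\in\mathcal D_j}\frac{\{\nu(B)-\alpha(B)\}^2}{\alpha(B)} .
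$$

The quantity $\chi_j$ is nondecreasing in $j$. Let $j_n=\lfloor d^{-1}\log_2n\rfloor$.

**Lemma 2.** *If $w\in\Delta$, $n\sum_iw_i^2\le L$ and $k\le j_n$, then*

$$
\big\{E^*W_2^2(w^*,w^{*[k]})\big\}^{1/2}\le Cn^{-1/d}+C\sum_{j=k+1}^{j_n}2^{-j}\Big\{\chi_j(w)+\sqrt{L2^{jd}/n}\Big\}.
$$

*The same holds for $a$ and $a^*$, with $L=1$.*

*Proof.* For a probability measure $\nu$, transport $\nu^{[j]}$ to $\nu^{[j-1]}$ within each $B\in\mathcal D_{j-1}$. If $\nu(B)\ge\alpha(B)/2$, then (2) and the Poincaré inequality bound the cost by $C4^{-j}$ times the contribution of the children of $B$ to $\chi_j^2(\nu)$. Otherwise the cost is at most $C4^{-j}\alpha(B)$, and that contribution is at least $\alpha(B)/4$. Thus $W_2(\nu^{[j]},\nu^{[j-1]})\le C2^{-j}\chi_j(\nu)$. Also $W_2(\nu,\nu^{[j_n]})\le Cn^{-1/d}$.

On $\{S\ge1/2\}$ we have $\chi_j(w^*)\le2\chi_j(\mu)+2|S-1|\le4\chi_j(\mu)$. Further, $E^*\chi_j^2(\mu)\le\chi_j^2(w)+CL2^{jd}/n$. The event $\{S<1/2\}$ has probability at most $4L/n$, and $\chi_j^2(w^*)\le C2^{jd}$ always. Minkowski's inequality finishes the proof. ∎

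### A.2 Proof of Theorem 1

Let $h$ be the diameter of the boxes defining $\tilde w$. By Bernstein's inequality, $a(B)/\alpha(B)$ and $w^\circ(B)/\alpha(B)$ tend to one uniformly over these boxes. For $X_i\in B$,

$$
\tilde w_i=w_i^\circ\,\frac{a(B)}{w^\circ(B)}\{1+O(h^b)\}=w_i^\circ\{1+o_p(1)\}. \tag{4}
$$

Take $c\le1$. Then (1) needs proof only when $T(w)\le(t_d+1)r_n$. By Lemma 1(a), all such weights satisfy $W_1(w,\alpha)\le n^{-1/4}$, as does $\tilde w$. We restrict attention to weights with this property. The same reduction applies to $T_c$, and Lemma 1(b) then gives $T_c=\{1+o(1)\}T+o(r_n)$. It therefore suffices to treat $T$.

**Dimension one.** Write $F_\nu$ for the distribution function of $\nu$, and $\|\cdot\|$ for the norm of $L^2(dx/\rho)$. Let $H=F_{w^*}-F_{a^*}$. Bernstein's inequality, Lemma 1(b) and union bounds give an overwhelming event on which $\sup|H|=o(1)$ and

$$
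|a^*(I)-\alpha(I)|\le\alpha(I)/\log n+n^{-2/3}\quad\text{for all intervals }I. \tag{5}
$$

The quantile coupling and Fubini's theorem give $W_2^2(w^*,a^*)=\int_0^1A(x)\,dx$, where

$$
A(x)=2\int_x^1\{F_{w^*}(x)-F_{a^*}(y)\}_+\,dy+2\int_0^x\{F_{a^*}(y)-F_{w^*}(x)\}_+\,dy .
$$

At most one of these integrals is nonzero. Its integrand is $\{|H(x)|-a^*(I)\}_+$, where $I$ is the interval between $x$ and $y$. This reaches zero inside $[0,1]$, and by (5) it does so within distance $o(1)$ of $x$. Uniform continuity of $\rho$ now gives

$$
\{1-o(1)\}(|H|-n^{-2/3})_+^2\le\rho A\le\{1+o(1)\}(|H|+n^{-2/3})^2 .
$$

Hence $W_2(w^*,a^*)=\{1+o(1)\}\|H\|+O(n^{-2/3})$.

Write $H=S^{-1}U-U'$, where

$$
U=\sum_iw_iM_i\{1(X_i\le\cdot)-F\},\qquad U'=F_{a^*}-F .
$$

These are independent sums of iid terms under the bootstrap, so

$$
E^*\|U-U'\|^2=\|F_w-F_a\|^2+\sum_i(w_i^2+n^{-2})\kappa(X_i)-\frac{\|F_w-F\|^2}{n_1}-\frac{\|F_a-F\|^2}{n}.
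$$

The last two terms are $o_p(1/n)$. Also $H=S^{-1}(U-U')+(S^{-1}-1)U'$ and $E^*\|U'\|^2=O_p(1/n)$. Lemma 1(b,c) yields

$$
nT(w)=\{1+o_p(1)\}\Big\{t_1+n\|F_w-F_a\|^2+n\sum_i(w_i-w_i^\circ)^2\kappa(X_i)\Big\}. \tag{6}
$$

Since $\min\kappa>0$ and $\|F_w-F_a\|\ge W_1(w,a)$, this proves the lower bound. For $\tilde w$, use (4) and $\sup|F_{\tilde w}-F_a|\le\max_Ba(B)=o_p(n^{-1/2})$.

**Dimension two: a truncated Green function.** Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $R=(\log n)^{-2}$ and $\Lambda=(\log n)/(4\pi)$. For $r<R$, define

$$
G_r(x)=\frac1{2\pi}\int_{|x|}^\infty\{\vartheta(t/r)-\vartheta(t/R)\}\frac{dt}t .
$$

This function is supported in the disc of radius $R$, and $|\nabla^kG_r(x)|\le C_k(r+|x|)^{-k}$ for $k\ge1$. Its Laplacian is $\eta_R-\eta_r$, where $\eta_r$ is a probability density supported in the disc of radius $r$ and bounded by $Cr^{-2}$. For $r\le r'<R$, we have $0\le G_{r'}\le G_r\le(2\pi)^{-1}\log_+(R/|x|)$ and

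$$
G_r(0)=\frac{\log(R/r)}{2\pi}+O(1),\qquad
\int_{\mathbb R^2}\nabla G_r\cdot\nabla G_{r'}=\frac{\log(R/r')}{2\pi}+O(1). \tag{7}
$$

**Dimension two: lower bound.** Take $r=n^{-1/2}(\log n)^2$ and $r'=n^{-1/5}$. Write $D=D(w)$ and $\rho_i=\rho(X_i)$. Put $\theta=\min(1,D^{-1/2})$ and $\beta=\theta(w-w^\circ)$, so that $\sum_i\beta_i^2\le1/n$. Define

$$
f_i=\frac{(w_i^\circ G_r+\beta_iG_{r'})(\cdot-X_i)}{\rho_i},\qquad 
f_i'=\frac{G_r(\cdot-X_i)}{n\rho_i},
$$

$$
\phi=\sum_{i:Z_i=1}(M_i-1)f_i-\sum_i(N_i-1)f_i' .
$$

The coarser scale $r'$ keeps $\phi$ smooth even when a few weights are large.

Let $\Psi$ be any of $G_r^2$, $|\nabla G_r|^2$, $|\nabla G_{r'}|^2$, $\nabla G_r\cdot\nabla G_{r'}$ and $r^2(r+|\cdot|)^{-4}$. Both $\sup|\Psi|$ and $\int\Psi^2$ are $O(r^{-2})$. Bernstein's inequality on a net of polynomial size gives

$$
\sup_{x\in Q}\Big|\int\Psi(y-x)\,d(a-\alpha)(y)\Big|=o_p(1). \tag{8}
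$$

Consequently, each entry of $\nabla^2\phi(x)$ is a sum of independent centered terms, one for each draw, with individual bounds and total variance $O\{(\log n)^{-4}\}$. Another application of Bernstein's inequality on a net shows that $\sup_Q|\nabla^2\phi|\le C/\log n$ on an overwhelming event. On that event, for $x,y\in Q$,

$$
2\{\phi(x)-\phi(y)\}\le|\nabla\phi(y)|^2+\{1+o(1)\}|x-y|^2 .
$$

Integrate against an optimal coupling of $w^*$ and $a^*$, multiply by $S$, and take expectations. This gives

$$
\{1+o(1)\}T(w)\ge2E^*\!\int\phi\,d(\mu-Sa^*)-\{1+o(1)\}E^*\!\int|\nabla\phi|^2da^*-o(r_n). \tag{9}
$$

The multinomial covariances show that the first expectation equals

$$
\sum_i\Big\{w_if_i(X_i)+\frac{f_i'(X_i)}n\Big\}
-\frac1{n_1}\sum_i\int f_i\,dw-\sum_{i:Z_i=1}\Big(w_i-\frac1{n_1}\Big)\int f_i\,da-\frac1n\sum_i\int f_i'\,da .
$$

By (8), $\sup_x\int G_r^2(y-x)\,da(y)\le C$. Cauchy–Schwarz then gives $\sup_x\sum_i|f_i(x)|\le C$ and $\int|f_i|\,da\le C(w_i^\circ+|\beta_i|)$. The last three sums therefore contribute $O\{(1+\sqrt D)/n\}$. By (7), the first sum is

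$$
\Lambda\sum_i\rho_i^{-1}\Big(w_iw_i^\circ+\tfrac25w_i\beta_i+n^{-2}\Big)+o(r_n)(1+\sqrt D).
$$

The second expectation in (9) is the mean of $|\nabla\phi|^2$ at the first target draw. Replacing that draw inside $\phi$ by an independent copy changes $\nabla\phi$ by at most $C/(nr)=o(n^{-1/2})$. After this replacement, the expectation is at most $\sum_i\int(|\nabla f_i|^2+|\nabla f_i'|^2)\,da$. By (7), (8) and continuity of $\rho$, this is at most

$$
\Lambda\sum_i\rho_i^{-1}\Big\{(w_i^\circ)^2+\tfrac25(2w_i^\circ\beta_i+\beta_i^2)+n^{-2}\Big\}+o_p(r_n).
$$

The right side of (9) is thus at least

$$
\Lambda\sum_i\rho_i^{-1}\Big\{2w_iw_i^\circ-(w_i^\circ)^2+n^{-2}+\tfrac25(2\theta-\theta^2)(w_i-w_i^\circ)^2\Big\}-o_p(r_n)(1+\sqrt D).
$$

By Lemma 1(c) with $v=1/\rho$, the first three terms contribute $r_n\{t_2+o_p(1)\}$. The fourth contributes at least $cr_n\min(D,\sqrt D)$, which absorbs the error when $D>1$. This proves (1).

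**Dimension two: upper bound.** Let $\mathcal D_k$ be the partition defining $\tilde w$. Then $h\asymp n^{-1/2}\log n$ and $j_n-k=O(\log\log n)$. For $j>k$, (4) gives

$$
\chi_j(\tilde w)\le C\{\chi_j(w^\circ)+\chi_j(a)+h^b\}.
$$

Both $E\chi_j^2(w^\circ)$ and $E\chi_j^2(a)$ are at most $C4^j/n$. By Lemma 2, replacing $\tilde w^*$ and $a^*$ by $\tilde w^{*[k]}$ and $a^{*[k]}$ changes $\sqrt{T(\tilde w)}$ by $O_p(n^{-1/2}\log\log n)=o_p(\sqrt{r_n})$.

Put $u_B=\alpha(\cdot\mid B)-\alpha$ for $B\in\mathcal D_k$, and now write $\|\cdot\|=\|\cdot\|_{-1,\alpha}$. We claim that

$$
\|u_B\|\le C\log n\ \text{ for all }B,\qquad 
\|u_B\|^2\le\{1+o(1)\}\frac{\Lambda}{\rho(x_B)}\ \text{ if }\operatorname{dist}(x_B,\partial Q)\ge R, \tag{10}
$$

where $x_B$ is the center of $B$.

By the planar Poincaré inequality, two probability densities supported in a square $Q'\subset Q$ and bounded by $C/|Q'|$ are at distance $O(1)$ in this norm. A chain of squares of doubling size proves the first bound. It also shows that $\alpha(\cdot\mid B)$ is within $O(1)$ of $\eta_h(\cdot-x_B)$, and that $\eta_R(\cdot-x_B)$ is within $O(\log\log n)$ of $\alpha$. Integration by parts bounds the squared distance between these two densities by $\int|\nabla G_h(x-x_B)|^2/\rho(x)\,dx$. Now (7) proves the second bound.

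Let $B(i)$ be the cell containing $X_i$, and set

$$
U=\sum_i\tilde w_iM_iu_{B(i)},\qquad U'=\frac1n\sum_iN_iu_{B(i)} .
$$

Then $\tilde w^{*[k]}-a^{*[k]}=S^{-1}U-U'$. Since $\tilde w(B)=a(B)$ for every cell, $E^*U=E^*U'$. By (4) and (10),

$$
E^*\|U-U'\|^2\le\sum_i(\tilde w_i^2+n^{-2})\|u_{B(i)}\|^2\le r_n\{t_2+o_p(1)\}.
$$

Here the cells near the boundary contribute $O_p\{R(\log n)^2/n\}=O_p(1/n)$. The $u_{B(i)}$ are iid and centered, so also $E^*\|U'\|^2=O_p(r_n)$.

Each cell receives about $(\log n)^2$ draws. Hence both $\tilde w^{*[k]}$ and $a^{*[k]}$ dominate $\{1-o(1)\}\alpha$ on an overwhelming event. The second inequality in (2) and Lemma 1(b) give $T(\tilde w)\le r_n\{t_2+o_p(1)\}$. ∎

### A.3 Proof of Theorem 2

Throughout this section, $d\ge3$ and $\ell=n^{-1/d}$. Call a unit even or odd according to its index. We need three more lemmas.

**Lemma 3.** *Let $\check w\in\Delta$ be proportional to $w^\circ$ on even units and zero on odd units. With probability tending to one, $T(\check w)\le C\ell^2$ and $E^*W_2^2(a^*,\alpha)\le C\ell^2$.*

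*Proof.* By Lemma 2 with $k=0$, it suffices to show that $\sum_{j\le j_n}2^{-j}\chi_j\le C\ell$ for $a$ and $\check w$. Normalization changes $\chi_j$ by at most a factor of four, as in that lemma. So consider $\nu=q^{-1}\sum_{i\le q}v_i\delta_{X_i}$, where $q\asymp n$ and the pairs $(X_i,v_i)$ are iid, with $v_i$ bounded and $E(v_i\mid X_i)=1$.

We have $q\chi_j^2(\nu)=q^{-1}|\sum_i\zeta_i|^2$, where $\zeta_i$ has coordinates $\{v_i1(X_i\in B)-\alpha(B)\}/\sqrt{\alpha(B)}$. These vectors are centered, satisfy $|\zeta_i|^2\le C2^{jd}$, and have covariance at most $CI$. The diagonal part of the square is at most $C2^{jd}$. The off-diagonal part $J_j$ satisfies $EJ_j^2\le C2^{jd}$. Therefore

$$
\sum_{j\le j_n}2^{-j}\chi_j(\nu)\le C\ell+Cn^{-1/2}\sum_{j\le j_n}2^{-j}|J_j|^{1/2}.
$$

The last term has mean at most $Cn^{-1/2}\sum_{j\le j_n}2^{j(d/4-1)}=o(\ell)$. ∎

Replace the $M_i$ by independent Poisson variables $\bar M_i$ of mean one, and denote the resulting objects by $\bar\mu,\bar S,\bar w^*$. Put

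$$
\bar T(w)=E^*\{\bar S\,W_2^2(\bar w^*,a^*)\}.
$$

**Lemma 4.** *For fixed $L$, $\sqrt{T(w)}-\sqrt{\bar T(w)}=o(\ell)$ uniformly over $w\in\Delta$ with $n\sum_iw_i^2\le L$.*

*Proof.* Constants here may depend on $L$. Removing the factor $\bar S$ changes $\sqrt{\bar T}$ by $O(n^{-1/2})$. It remains to couple the bootstraps so that $E^*W_2^2(w^*,\bar w^*)=o(\ell^2)$.

Use one sequence of draws, stopped at $n_1$ for $\mu$ and at an independent Poisson$(n_1)$ time for $\bar\mu$. With $\sigma=\mu-\bar\mu$, we have

$$
S(w^*-\bar w^*)=\sigma-\sigma(Q)\bar w^* .
$$

We restrict to $S,\bar S\ge1/2$, whose complement has probability $O(1/n)$. Write $|\nu|_j=\sum_{B\in\mathcal D_j}|\nu(B)|$. Then $|w^*-\bar w^*|_j$ is bounded by each of

$$
4|\sigma|(Q)\qquad\text{and}\qquad 2|\sigma-\sigma(Q)w|_j+4|\sigma(Q)|\,|\bar\mu-\bar Sw|_j .
$$

The first bound has mean $O(n^{-1/2})$.

For the second, $\sigma-\sigma(Q)w$ and $\bar\mu-\bar Sw$ are, up to sign, sums of iid centered terms $w_I(\delta_{X_I}-w)$, with $I$ a uniform treated index. The expected numbers of terms are $O(\sqrt n)$ and $O(n)$. The vector of cell masses of one term has mean squared Euclidean norm $O(n^{-2})$. Also $E^*\sigma(Q)^2=O(1/n)$. By Cauchy–Schwarz, the second bound has mean $O(2^{jd/2}n^{-3/4})$.

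The geometric mean of the two estimates, with exponents $1-3/d$ and $3/d$, is $O(2^{3j/2}n^{-1/2-3/(4d)})$. By (3),

$$
E^*W_2^2(w^*,\bar w^*)=O(n^{-1/2-3/(4d)})=o(n^{-2/d}).\qquad∎
$$

Call functions $\phi,\psi$ on $Q$ *conjugate* if $\phi(x)=\min_{y\in Q}\{|x-y|^2-\psi(y)\}$ and the same holds with $\phi$ and $\psi$ interchanged. Then $\phi-|\cdot|^2$ and $\psi-|\cdot|^2$ are concave. For a cube $B$, let $tB$ be the concentric cube with $t$ times its side.

**Lemma 5.** *Let $\phi,\psi$ be conjugate.*

*(a) If $\int\phi\,d\nu\ge0$ and $\int\psi\,d\nu'=0$ for probability measures $\nu,\nu'$ on $Q$, then*

$$
\|\phi\|_{H^1(Q)}\le C\{W_2(\nu,\alpha)+W_2(\nu',\alpha)\}.
$$

*(b) For each $\epsilon>0$ there is $C_\epsilon$ such that, if $B$ has side $s$ and $3B\subset Q$, then*

$$
\operatorname{osc}_{2B}\phi\le\epsilon s^2+C_\epsilon s\Big(s^{-d}\int_{3B}|\nabla\phi|^2\Big)^{1/2}.
$$

*Proof.* (a) We use Minty's change of variables, as in Carlier et al. (2023). For almost every $x$, the minimum defining $\phi(x)$ is attained at $y=x-\nabla\phi(x)/2$, which is a monotone function of $x$. The map $x\mapsto z=(x+y)/2\in Q$ therefore has a 2-Lipschitz inverse. Adding $\phi(z)\le|z-y|^2-\psi(y)$ and $\psi(z)\le|x-z|^2-\phi(x)$ gives

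$$
-(\phi+\psi)(z)\ge\tfrac12|x-y|^2=\tfrac18|\nabla\phi(x)|^2 .
$$

Put $A=\|\nabla\phi\|_2+\|\nabla\psi\|_2$. Since $\phi+\psi\le0$, a change of variables and symmetry yield $A^2\le-C\int(\phi+\psi)\,d\alpha$.

Let $u=W_2(\nu,\alpha)+W_2(\nu',\alpha)$. Integrate the inequality

$$
\phi(x')\le\phi(x)+\nabla\phi(x)\cdot(x'-x)+|x'-x|^2
$$

against an optimal coupling of $\alpha$ and $\nu$. This gives $-\int\phi\,d\alpha\le CAu+u^2$, and the same bound holds for $\psi$. Thus $A\le Cu$, and

$$
-Cu^2\le\int\phi\,d\alpha\le-\int\psi\,d\alpha\le Cu^2 .
$$

The Poincaré inequality completes (a).

(b) Rescale to $s=1$. If the claim fails, there are $\phi_k$ with $\phi_k-|\cdot|^2$ concave and $\operatorname{osc}_{2B}\phi_k>\epsilon+k\|\nabla\phi_k\|_{L^2(3B)}$. Center each function and divide it by this oscillation. The resulting functions tend to zero in $L^2(3B)$ and become concave on subtracting $|\cdot|^2/\epsilon$. They therefore converge uniformly on $2B$, although each has oscillation one there. ∎

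We now prove the theorem. We will conceal some cells with excess treated units, take an optimal dual solution for the altered data, and test it on the original data. In Steps 1–5, $K$ is a large constant to be chosen, and $C$ does not depend on $K$.

**Step 1: cells.** Partition $Q$ into $m=\lfloor(n/K)^{1/d}\rfloor^d$ cubes of side $s=m^{-1/d}\ge K^{1/d}\ell$. Let $B^+$ be the set of points within distance $\gamma s$ of $B$, where $\gamma\le1/2$. Call $B$ *good* if $3B\subset Q$, $a(B)\le2\alpha(B)$, $B$ contains an even treated unit, and

$$
\sum_{i\text{ even},\,X_i\in B}w_i^\circ+\sum_{i\text{ odd},\,X_i\in B}\frac1{n\,e(X_i)}-a(B^+)\ \ge\ \frac\gamma m. \tag{11}
$$

Goodness depends only on the covariates and the even treatments. A good cell contains at most $CK$ units. Let $i_B$ be its first even treated unit.

The left side of (11) has mean at least $\frac12(1/\max e-1)\alpha(B)-C\gamma/m$. Fix $\gamma$, independently of $K$, so that this is at least $2\gamma/m$. Its variance is at most $C/(nm)$. By Chebyshev's inequality, applied to (11) and the two count conditions, an interior cell fails to be good with probability $O(1/K)$.

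Changing one unit affects a bounded number of cells, so the number of good cells has variance $O(n)$ by the Efron–Stein inequality. For large fixed $K$, at least $m/2$ cells are therefore good with probability tending to one.

**Step 2: concealment.** For a good cell $B$, let $q_B$ be the product of $e(X_i)$ over its odd units. Choose $p=p(K)>0$ such that $q_B\ge2p$ for every possible good cell.

If all odd units of a good cell are treated, *mark* it with probability $p/q_B$, independently across cells. In marked cells, replace the odd treatments by fresh independent Bernoulli$\{e(X_i)\}$ variables. Call the resulting treatment vector $Z'$. Then $Z'\le Z$.

Given the covariates and even treatments, good cells are marked independently with probability $p$. Thus at least $pm/4$ cells are marked, with probability tending to one.

Let $\mathcal G$ be generated by the covariates and $Z'$. The marks remain independent given $\mathcal G$, and

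$$
P(B\text{ is marked}\mid\mathcal G)\le2p. \tag{12}
$$

To see this, let $P_B(z)$ be the original probability of a pattern $z$ of odd treatments in $B$. The pattern appears in $Z'$ together with a mark with probability $pP_B(z)$. It appears without a mark with probability $P_B(z)$, unless $z$ is all ones. In that case the probability is $q_B-p\ge P_B(z)/2$.

**Step 3: a dual solution.** Condition on $\mathcal G$. Let $\Delta'$ consist of the probability vectors supported on $\{i:Z_i'=1\}$ with $n\sum_iw_i^2\le L$, where $L$ is a sufficiently large multiple of $K$. Then $\check w\in\Delta'\subset\Delta$. By Lemmas 3 and 4,

$$
V:=\min_{\Delta'}\bar T\le C\ell^2 .
$$

For $w\in\Delta'$, Kantorovich duality gives

$$
\bar T(w)=\max\sum_iw_ih_i,\qquad h_i=E^*\{\bar M_i\phi(X_i)\}.
$$

The maximum is over pairs $(\phi,\psi)$ that depend on $N$ and $(\bar M_i)_{Z_i'=1}$ and satisfy

$$
\Gamma(x,y):=|x-y|^2-\phi(x)-\psi(y)\ge0,\qquad\int\psi\,da^*=0 .
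$$

The pairs may be taken uniformly bounded and Lipschitz. As there are countably many bootstrap outcomes, they form a compact convex set in the product topology. The minimax theorem gives one choice for which

$$
\sum_iw_ih_i\ge V\quad\text{for all }w\in\Delta'. \tag{13}
$$

Passing to conjugate pairs and restoring $\int\psi\,da^*=0$ only increases $\phi$. We may therefore assume that the pairs are conjugate.

Apply (13) to a minimizer of $\bar T$ over $\Delta'$. For that minimizer, weak duality forces $\int\phi\,d\bar w^*=W_2^2(\bar w^*,a^*)\ge0$ whenever $\bar S>0$. Use Lemma 5(a) on $\{\bar S\ge1/2\}$ and boundedness elsewhere. For large $n$, this gives

$$
E^*\|\phi\|_{H^1}^2\le C\{V+E^*W_2^2(a^*,\alpha)+L/n\}\le C\ell^2. \tag{14}
$$

**Step 4: the dual solution is nearly constant on typical cells.** Let $\phi_B$ be the Lebesgue average of $\phi$ on $B$. For good cells, define

$$
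\omega_B=\{E^*(\operatorname{osc}_{2B}\phi)^2\}^{1/2},\qquad
\xi_B=E^*\{(\bar M_{i_B}-1)\phi_B\},\qquad
\Omega_B=4\omega_B+|\xi_B| .
$$

Lemma 5(b) and (14) give $m^{-1}\sum_B\omega_B^2\le2\epsilon^2s^4+CC_\epsilon^2s^2\ell^2$.

Since $d\ge3$, the Sobolev embedding $H^1\subset L^{2d/(d-2)}$ shows that $\phi_B=\langle\phi,v_B\rangle_{H^1}$ for some deterministic $v_B$ with $\|v_B\|_{H^1}^2\le Cs^{2-d}$. The variables $\bar M_{i_B}-1$ are orthonormal, so

$$
\sum_B\xi_B^2=E^*\Big\langle\phi,\sum_B\xi_B(\bar M_{i_B}-1)v_B\Big\rangle_{H^1}\le C\ell\Big(s^{2-d}\sum_B\xi_B^2\Big)^{1/2}.
$$

Hence $m^{-1}\sum_B\xi_B^2\le Cs^2\ell^2$.

Recall that $\ell\le K^{-1/d}s$. Given $\theta\in(0,1)$, choosing first $\epsilon$ small and then $K$ large yields

$$
\frac1m\sum_{B\text{ good}}\Omega_B^2\le\theta^2s^4. \tag{15}
$$

The $\Omega_B$ are fixed given $\mathcal G$. By (12), their sum over marked cells has conditional mean at most $2pm\theta s^2$ and conditional variance at most $2pm\theta^2s^4$. With probability tending to one,

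$$
\sum_{B\text{ marked}}\Omega_B\le3pm\theta s^2. \tag{16}
$$

**Step 5: return to the original data.** Let $w\in\Delta$ satisfy $D(w)\le1$. For an optimal plan $\pi$ between $\bar\mu$ and $\bar Sa^*$,

$$
\bar T(w)=\sum_iw_ih_i+E^*\!\int\Gamma\,d\pi, \tag{17}
$$

where $h_i=E^*\{\bar M_i\phi(X_i)\}$ for every treated unit.

In each marked cell $B$, move the weight of all units with $Z_i'=0$ to $i_B$. This multiplies $\sum_iw_i^2$ by at most $CK$, so the resulting vector lies in $\Delta'$. If $Z_i'=0$, then $\bar M_i$ is independent of $\phi$, and so $|h_i-E^*\phi_B|\le\omega_B$. Also $|h_{i_B}-E^*\phi_B|\le\sqrt2\,\omega_B+|\xi_B|$. By (13),

$$
\sum_iw_ih_i\ge V-\sum_{B\text{ marked}}w(B)\{(1+\sqrt2)\omega_B+|\xi_B|\}. \tag{18}
$$

Next let $x\in B$ and $y\in Q\setminus B^+$. Take $z$ on the segment from $x$ to $y$, at distance $\gamma s$ from $x$. Since $\psi(y)\le|z-y|^2-\phi(z)$,

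$$
\Gamma(x,y)\ge\gamma^2s^2-\operatorname{osc}_{2B}\phi .
$$

The mass that $\pi$ sends from $B$ to $Q\setminus B^+$ lies between $\bar\mu(B)-\bar Sa^*(B^+)$ and $\bar\mu(B)$. The first quantity has mean $w(B)-a(B^+)$. The second has root mean square at most $\sqrt2\,w(B)$. Since $\Gamma\ge0$ everywhere, (17) and (18) give

$$
\bar T(w)-V\ \ge\sum_{B\text{ marked}}\Big[\gamma^2s^2\{w(B)-a(B^+)\}-w(B)\Omega_B\Big]. \tag{19}
$$

First evaluate the right side at $w^\circ$. All odd units of a marked cell are treated, so (11) says that $w^\circ(B)-a(B^+)\ge\gamma/m$. Also $w^\circ(B)\le C/m$. By Step 2 and (16), the sum is at least

$$
ps^2(\gamma^3/4-C\theta).
$$

Fix $\theta$, and with it $K$ and $p$, so that this is at least $p\gamma^3s^2/8$.

Good cells contain at most $CK$ units, so

$$
\sum_{B\text{ good}}\{w(B)-w^\circ(B)\}^2\le CKD(w)/n\le CD(w)/m .
$$

By Cauchy–Schwarz and (15), replacing $w^\circ$ by $w$ changes the right side of (19) by at most $Cs^2\sqrt{D(w)}$. For a sufficiently small constant $c>0$, we conclude that

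$$
\bar T(w)\ge V+p\gamma^3s^2/16\qquad\text{for all }w\in\Delta\text{ with }D(w)\le c .
$$

Finally, $s\ge\ell$, and $V\le C\ell^2$ is attained in $\Delta'\subset\Delta$. Lemma 4 transfers this gap from $\bar T$ to $T$. Lemma 3 gives $\inf_\Delta T\le C\ell^2$. ∎

### A.4 Proof of Theorem 3

Consider the treated group and put $\varepsilon_i=Y_i-g_1(X_i)$. Its contribution to $\hat\tau_{dr}$ is

$$
\int g_1\,da+\sum_iw_i^\circ\varepsilon_i+\sum_i(\hat w_i-w_i^\circ)\varepsilon_i+\int(g_1-\hat g_1)\,d(\hat w-a).
$$

Taking $\hat g_1=0$ gives its contribution to $\hat\tau$.

Given the covariates and treatments, the third term is centered with variance at most $CD(\hat w)/n$. For $d\le2$, it is therefore $o_p(n^{-1/2})$ by Theorem 1.

The fourth term is at most $\operatorname{Lip}(g_1-\hat g_1)\,W_1(\hat w,a)$ in absolute value. For $d=1$, Theorem 1 gives $W_1(\hat w,a)=o_p(n^{-1/2})$. For $d=2$, Lemma 1(a) gives $W_1(\hat w,a)=O_p(\sqrt{\log n/n})$. The fourth term is thus $o_p(n^{-1/2})$ in both (a) and (b).

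Subtract the corresponding expansion for the controls. The remaining terms form an iid average with mean $\tau$ and variance $V_{\rm opt}/n$. The central limit theorem proves (a) and (b).

For (c), Theorem 2 and Lemma 1(a) give $W_1(\hat w,\alpha)=o_p(1)$. By Lemma 1(c),

$$
n\sum_i\hat w_i^2\sigma_1^2(X_i)\ge\int\frac{\sigma_1^2}{e}\,d\alpha+D(\hat w)\min_Q\sigma_1^2-o_p(1).
$$

Add the corresponding bound for the controls and apply Theorem 2 to obtain the first claim. If $\hat g_z=g_z$, then $\hat\tau_{dr}$ has the same conditional variance as $\hat\tau$ and has conditional mean $\int(g_1-g_0)\,da$. The law of total variance gives the second claim. ∎

### A.5 Proof of Corollary 1

The first coordinate has a continuous positive density. Apply the one-dimensional argument of Appendix A.2 to that coordinate, with $\kappa$ defined from its law. The full covariate vector enters only through Lemma 1(c). That lemma applies to $\hat w$ by hypothesis, and to $\tilde w^{(1)}$ because its boxes have vanishing diameter.

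The weights $\tilde w^{(1)}$ satisfy (4), and their first marginal distribution function is uniformly within $O_p(n^{-2/3})$ of that of $a$. Expansion (6) gives

$$
nT^{(1)}(\tilde w^{(1)})\to\int\kappa(x_1)\{1+1/e(x)\}\,d\alpha(x)
$$

in probability. Hence $T^{(1)}(\hat w)=O_p(1/n)$. Lemma 1(a), applied to the first marginals, shows that (6) also holds for $\hat w$. Comparing the two expansions gives $D(\hat w)=o_p(1)$. ∎
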